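# The Critical Posterior Temperature for Offline Policy Optimization with Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior Sampling-based Policy Optimization (PSPO) weights dynamics models by their Bellman residuals and optimizes a regularized policy under those weights. Whether this loop converges depends on the inverse temperature $\beta$ of the weights. We determine the worst-case critical value of $\beta$ up to a universal factor, jointly in the horizon, model disagreement, number of states, regularization strength and smallest reference probability. With horizon $H$, unit rewards and regularization strength $\alpha\le H$, the theorem of Lin et al. allows $\beta$ of order $\alpha H^{-4}$ for an unrestricted ensemble. For a fixed lower bound on the reference probabilities, we show that the correct order is $H^{-5/2}$, however small $\alpha$ is. Our condition is implied by theirs on every instance. It also covers continuous spaces, resampled evidence and single-loop updates. Above the threshold, two-model examples have several equilibria or a periodic orbit. In a small-disagreement limit, we obtain the exact constant.

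## 1 Introduction

An offline dataset is usually compatible with many dynamics models, so model-based offline reinforcement learning (RL) must decide how to weight them. PSPO, introduced by Lin et al. [1], favors models that agree with the current critic and policy. The weights then change the critic and policy, which creates a feedback loop.

The main theorem of [1] shows, for finite spaces and a fixed evidence batch, that alternating exact solves converge to a unique equilibrium if

$$
\frac{\beta D\Delta}{1-\gamma}\Big(1+\gamma+\frac{\gamma Q_{\max}}{\alpha}\Big)<1. \tag{1}
$$

Here $D$ bounds the Bellman residuals and $\Delta$ bounds the disagreement between model targets. The permitted range of $\beta$ vanishes as $\alpha\to0$, and it shrinks with the fourth power of the horizon. An example in [1] shows that some restriction is needed, but leaves a polynomial gap to (1) and does not exhibit nonconvergence.

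This leads to our question: *How large can $\beta$ be before PSPO loses its convergence guarantee?*

We answer it with matching upper and lower bounds. The paper makes three contributions.

**Convergence.** Theorem 1 replaces (1) by a weaker condition and holds on general measurable spaces. Table 1 shows the gain.

**Algorithm.** Theorem 2 shows that the same condition suffices when critic, policy and target critic each take one step per iteration. No separation of time scales is needed.

**Sharpness.** For $\gamma\ge1/2$, Theorem 3 shows that the condition is necessary in the worst case, up to a universal factor. Theorem 4 identifies the constant in a limiting regime.

| Regime | Order of $\beta$ allowed by (1) | Critical order of $\beta$ |
|---|---|---|
| $\delta H\le1$ | $\alpha/(\delta H^4)$ | $1/(\delta^2H^3\log(1/m))$ |
| $1\le\delta H\le N^2$ | $\alpha/(\delta H^4)$ | $1/(\delta^{3/2}H^{5/2}\log(1/m))$ |
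| $N^2\le\delta H$ | $\alpha/(\delta H^4)$ | $1/(\delta NH^2\log(1/m))$ |

*Table 1. Here $Q_{\max}=H=1/(1-\gamma)\ge2$. There are $N\ge10$ states and at least two actions. Models differ by $\delta$ in total variation, reference probabilities are at least $m$, and $\alpha\le H/\log(1/m)$.*

## 2 Related Work

**Bayesian offline RL.** The closest work is [1], from which we take the model, the two-stage procedure and the strategy of bounding the gain around the loop. Its weights form a generalized posterior in the sense of [2]. PMDB [3] and PhyB [4] weight models pessimistically by their predicted values at each state-action pair. Their results do not cover a shared posterior built from squared residuals. We know of no earlier improvement of (1).

**Self-consistent learning.** Contraction results for performative RL [5] and regularized mean-field games [6] require sufficiently strong regularization. Mandal [7] relaxes the sensitivity assumptions by studying mixtures of policies. Wang [8] obtains a sharp threshold for softmax fixed points with affine feedback. In PSPO the feedback passes through a Bellman equation and is not affine.

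**Perturbation tools.** Our square-root bound is a supersolution form of the total-variance argument [9, 10], combined with the contraction of divergences by the Dobrushin coefficient [11]. The bound in terms of the number of states follows the entrywise perturbation arguments of [12, 13]. Trapping stochastic iterates in shrinking boxes follows Tsitsiklis [14]. The Boltzmann average can expand distances [15], and we bound its expansion by an elementary covariance estimate. Policy updates by averaging logits appear in [16], and KL trust regions in [17]. Our contribution is the threshold for the coupled system and the examples that attain it.

## 3 Preliminaries and Notations

The state space $\mathcal S$, action space $\mathcal A$ and model set $\mathcal T$ are measurable spaces. Each $T\in\mathcal T$ is a transition kernel, jointly measurable in $(T,s,a)$. We fix a prior $P_0$ on $\mathcal T$, a reference policy $\mu$, a discount $\gamma\in(0,1)$ and $\alpha,\beta>0$. Write $M=Q_{\max}>0$ and assume $|r|\le(1-\gamma)M$.

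The norm $\|\cdot\|$ is the sup norm, and $\mathcal Q$ is the set of measurable critics with $\|Q\|\le M$. We write $\operatorname{osc}f=\sup f-\inf f$ and $pf=\int f\,dp$. The distance between policies is $d(\pi,\pi')=\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Define

$$
V_Q^\pi(s)=\mathbb E_{a\sim\pi}Q(s,a),\qquad V_Q^{\rm soft}(s)=\alpha\log\mathbb E_{a\sim\mu}e^{Q(s,a)/\alpha},\qquad \pi_Q\propto\mu e^{Q/\alpha}.
$$

Our bounds use the following parameters.

- $\delta$ is the supremum of $\frac12\|T(\cdot|s,a)-T'(\cdot|s,a)\|_1$ over all models and pairs $(s,a)$.
- $\delta_E\le\delta$ is the same supremum over pairs that can occur in an evidence batch.
- $N=|\mathcal S|$ if $\mathcal S$ and $\mathcal A$ are finite, and $N=\infty$ otherwise.
- $m=\inf_{s,a}\mu(a|s)$ if $\mathcal A$ is finite, and $m=0$ otherwise.

Set $\Delta=2\gamma M\delta$, $\Delta_E=2\gamma M\delta_E$, $\theta=\gamma\delta/(1-\gamma)$, and

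$$
\Sigma=M\min\Big\{\frac\theta2,\ 2\sqrt\theta,\ 4N+2\Big\},\qquad
\ell=\min\Big\{\frac M\alpha,\ 3+\frac12\log\frac1m\Big\}. \tag{2}
$$

## 4 Formulation

We first recall the objective and posterior of [1], and then bound each link of the feedback loop. Proofs are in Appendix A.

### 4.1 Objective Function

For a distribution $P$ on $\mathcal T$, let $\bar T_P=\mathbb E_{T\sim P}T$. The objective $\widehat{\mathcal J}^\alpha_P(\pi)$ is the expected discounted sum of $r-\alpha\,\mathrm{KL}(\pi\|\mu)$ under $\bar T_P$. The Bellman operators are

$$
\mathcal B_T^\pi Q=r+\gamma TV_Q^\pi,\qquad \mathcal B_P^*Q=r+\gamma\bar T_PV_Q^{\rm soft}.
$$

The operator $\mathcal B_P^*$ is monotone, preserves $\mathcal Q$, and satisfies $\mathcal B_P^*(Q+c)=\mathcal B_P^*Q+\gamma c$ for constants $c$. It therefore has a unique bounded fixed point $Q_P^*$, which lies in $\mathcal Q$. The policy $\pi_{Q_P^*}$ maximizes $\widehat{\mathcal J}^\alpha_P$ from every initial state [1, Theorem 1]. This follows from the Gibbs variational identity, which does not require finite spaces.

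### 4.2 Posterior Distribution

For an evidence batch $E=\{(s_j,a_j)\}_{j=1}^b$, let

$$
P_{Q,\pi}(dT\mid E)\propto\exp\Big(-\frac\beta b\sum_{j=1}^b(Q-\mathcal B_T^\pi Q)(s_j,a_j)^2\Big)P_0(dT).
$$

We allow $E$ to have any fixed distribution and put $P_{Q,\pi}=\mathbb E_E\,P_{Q,\pi}(\cdot\mid E)$. A deterministic batch gives the setting of (1). A triple $(\pi,Q,P)$ is *self-consistent* if

$$
P=P_{Q,\pi},\qquad Q=Q_P^*,\qquad \pi=\pi_Q.
$$

Let $D=\sup_{Q\in\mathcal Q,\pi,T}\|Q-\mathcal B_T^\pi Q\|\le2M$. Testing on action-independent critics shows that our $\Delta$ equals the disagreement bound $\sup_{Q\in\mathcal Q,T,T'}\|\mathcal B_T^*Q-\mathcal B_{T'}^*Q\|$ of [1], and that $\Delta\le2D$. Define

$$
C_Q=2\Delta_E,\qquad C_V=2\gamma\big[2\delta_ED+(1-\delta_E)\Delta_E\big]\le\min\{6\Delta_E,\,4\gamma D\}.
$$

### 4.3 Theoretical Properties of the Feedback Loop

Reweighting changes a posterior multiplicatively, and total variation alone does not record this. We call $P'$ *$\epsilon$-close* to $P$ if $e^{-\epsilon}P\le P'\le e^\epsilon P$ and, for all bounded $f$,

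$$
|P'f-Pf|\le\min\Big\{\frac\epsilon4\operatorname{osc}f,\ \sinh(\epsilon/2)\sqrt{\operatorname{Var}_Pf}\Big\}. \tag{3}
$$

**Proposition 1 (Posterior Sensitivity).** *For $Q,Q'\in\mathcal Q$ and policies $\pi,\pi'$, the posterior $P_{Q',\pi'}$ is $\epsilon$-close to $P_{Q,\pi}$ with*

$$
\epsilon=\beta\big[(C_Q+C_V)\|Q'-Q\|+C_V\|V_Q^{\pi'}-V_Q^\pi\|\big].
$$

The next result improves the dependence on the horizon. It applies even if the posterior changes at every backup.

**Proposition 2 (Common Bellman Barriers).** *For every $P$ and $\epsilon\ge0$, there are functions $Q^-\le Q_P^*\le Q^+$ with $\|Q^\pm-Q_P^*\|\le\Sigma\epsilon$ such that*

$$
\mathcal B_{P'}^*Q^+\le Q^+,\qquad \mathcal B_{P'}^*Q^-\ge Q^-
$$

*for every $P'$ that is $\epsilon$-close to $P$. Consequently, for any such $P',P_1,\dots,P_n$ and any bounded $Q$,*

$$
\|\mathcal B_{P_n}^*\cdots\mathcal B_{P_1}^*Q-Q_P^*\|\le\gamma^n\|Q-Q_P^*\|+\Sigma\epsilon,\qquad \|Q_{P'}^*-Q_P^*\|\le\Sigma\epsilon. \tag{4}
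$$

For small $\alpha$, a Gibbs policy reacts strongly to its critic. However, it moves probability between actions of similar value, so the score changes little.

**Proposition 3 (Policy Sensitivity).** *For $Q,U\in\mathcal Q$,*

$$
d(\pi_U,\pi_Q)\le\|U-Q\|/\alpha,\qquad \|V_Q^{\pi_U}-V_Q^{\pi_Q}\|\le\ell\,\|U-Q\|.
$$

## 5 Convergence of PSPO

Multiplying these sensitivities gives the gain at a fixed policy and the gain of the whole loop:

$$
\Lambda_0=\beta\Sigma(C_Q+C_V),\qquad \Lambda=\Lambda_0+\beta\Sigma C_V\ell\ \le\ 8\beta\Delta_E\Sigma(1+\ell). \tag{5}
$$

### 5.1 Alternating Posterior and Policy Updates

Cycle $k$ of the procedure in [1] has two stages.

**Stage 1.** Starting in $\mathcal Q$, iterate $Q\leftarrow\mathcal B^*_{P_{Q,\pi_k}}Q$ to its limit $\bar Q_k$. Set $\bar P_k=P_{\bar Q_k,\pi_k}$.

**Stage 2.** Set $\pi_{k+1}=\pi_{\bar Q_k}$.

**Lemma 1 (Convergence of Stage 1).** *Suppose $\Lambda_0<1$. For each $\pi$, the equation $Q=\mathcal B^*_{P_{Q,\pi}}Q$ has a unique solution $\bar Q(\pi)\in\mathcal Q$. Stage 1 converges to it geometrically, with any positive numbers of backups between posterior reconstructions. Moreover,*

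$$
\|\bar Q(\pi')-\bar Q(\pi)\|\le\frac{\beta\Sigma C_V}{1-\Lambda_0}\,\big\|V^{\pi'}_{\bar Q(\pi)}-V^\pi_{\bar Q(\pi)}\big\|. \tag{6}
$$

**Theorem 1 (Alternating Convergence).** *Suppose $\Lambda<1$, and let $\rho=(\Lambda-\Lambda_0)/(1-\Lambda_0)<1$. There is exactly one self-consistent triple $(\pi^\star,Q^\star,P^\star)$, and $\pi^\star$ maximizes $\widehat{\mathcal J}^\alpha_{P^\star}$. From every $\pi_0$,*

$$
\|\bar Q_k-Q^\star\|\le\rho^k\|\bar Q_0-Q^\star\|,\qquad d(\pi_k,\pi^\star)\le\frac{M}{\alpha\ell}\,\rho^k\,d(\pi_0,\pi^\star),
$$

*and $\bar P_k\to P^\star$ in total variation. The cycle map is Lipschitz in $d$ with constant $\rho M/(\alpha\ell)$.*

**Relationship to the earlier guarantee.** We have $\Sigma\le\Delta/(4(1-\gamma))$, $C_Q\le4D$, $C_V\le4\gamma D$ and $\ell\le M/\alpha$. Hence $\Lambda$ is at most the left side of (1), and $\Lambda_0\le\lambda:=\beta D\Delta(1+\gamma)/(1-\gamma)$. Under (1),

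$$
\frac{\rho M}{\alpha\ell}\le\frac{\beta D\Delta\gamma M}{\alpha(1-\gamma)(1-\lambda)},
$$

which is the contraction modulus in [1, Theorem 3]. That theorem is therefore a special case of Theorem 1.

### 5.2 Single-Loop Algorithm

Start with $Q_0,\tilde Q_0,U_0\in\mathcal Q$ and repeat the following steps.

1. **Posterior.** Take a policy $\pi_k$ approximating $\pi_{U_k}$, and set $P_k=P_{Q_k,\pi_k}$.
2. **Critic.** Form an estimate $Y_k\in\mathcal Q$ of $\mathcal B^*_{P_k}\tilde Q_k$, and set $Q_{k+1}=(1-\eta_k)Q_k+\eta_kY_k$.
3. **Policy.** Set $U_{k+1}=(1-\zeta_k)U_k+\zeta_kQ_{k+1}$.
4. **Target.** Set $\tilde Q_{k+1}=(1-\tau_k)\tilde Q_k+\tau_kQ_{k+1}$.

Put $\bar Y_k=Y_k$. If $\mathcal S,\mathcal A$ are finite and the $\eta_k$ are deterministic with $\sum\eta_k^2<\infty$, one may instead let $\bar Y_k$ be the conditional mean of $Y_k$ given the past. The conclusions below then hold almost surely.

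**Theorem 2 (Single-Loop Convergence).** *Suppose $\Lambda<1$, and that each of the sequences $\eta_k,\zeta_k,\tau_k\in[0,1]$ has infinite sum. Let*

$$
u=\limsup_k\|\bar Y_k-\mathcal B^*_{P_k}\tilde Q_k\|,\qquad v=\limsup_kd(\pi_k,\pi_{U_k}).
$$

*Then*

$$
\limsup_k\|Q_k-Q^\star\|\le\frac{u/(1-\gamma)+Mv}{1-\Lambda}.
$$

*If $u=v=0$, then $(\pi_k,Q_k,P_k)\to(\pi^\star,Q^\star,P^\star)$. The exact undamped iteration $Q_{k+1}=\mathcal B^*_{P_{Q_k,\pi_{Q_k}}}Q_k$ satisfies $\|Q_k-Q^\star\|\le2M(\gamma^n+\Lambda)^{\lfloor k/n\rfloor}$ for every $n\ge1$.*

In the sampled case, one obtains $u=0$ by drawing a fresh batch, a model from its posterior, and one successor $s'$ for each pair, with $Y_k(s,a)=r(s,a)+\gamma V^{\rm soft}_{\tilde Q_k}(s')$.

**Corollary 1 (Trust-Region Steps).** *Let $\pi_k=\pi_{U_k}$. Fix a state distribution $\nu$ and a radius $\kappa>0$. Choose the largest $\zeta_k\in[0,1]$ with $\mathbb E_\nu\mathrm{KL}(\pi_{k+1}\|\pi_k)\le\kappa$. Then $\pi_{k+1}$ maximizes $\mathbb E_\nu[V^\pi_{Q_{k+1}}-\alpha\,\mathrm{KL}(\pi\|\mu)]$ over all policies in this trust region, and*

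$$
\zeta_k\ge\min\{1,(\alpha/M)\sqrt{\kappa/2}\}.
$$

*Thus Theorem 2 applies for every radius.*

## 6 Sharpness

Fix $\gamma\in[1/2,1)$, $M,\alpha>0$, $0<\delta_E\le\delta\le1$, $0\le m\le1/2$ and $10\le N\le\infty$. Let $\mathfrak C$ be the class of finite instances with these $\gamma,M,\alpha$, at most $N$ states, $\mu\ge m$, and disagreements at most $\delta$ and $\delta_E$. In this section $\Delta,\Delta_E,\theta,\Sigma,\ell$ are computed from the class parameters, so they bound the values of each member.

Call an instance *stable* at $\beta$ if it has one self-consistent triple and, from every initialization, each Stage 1 converges and the cycles converge to that triple. Let $\beta_c$ be the infimum of the $\beta$ at which some member of $\mathfrak C$ is not stable.

**Theorem 3 (Critical Inverse Temperature).** *Let $C=3\cdot10^4$. The class $\mathfrak C$ contains two instances, each with two models, a uniform prior and a fixed batch, such that:*

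*(a) the first has at least three self-consistent triples whenever $\beta\Delta_E\Sigma\ell>C$;*

*(b) in the second, Stage 1 has an orbit of period two whenever $\beta\Delta_E\Sigma>C$.*

*Consequently,*

$$
\frac{1}{8\,\Delta_E\Sigma(1+\ell)}\le\beta_c\le\frac{2C}{\Delta_E\Sigma(1+\ell)}.
$$

The constant $C$ is not optimized. In the following limit, the upper and lower bounds meet.

**Theorem 4 (Exact Constant for Small Disagreement).** *Along any sequence of class parameters with $\theta\to0$, $0<m\to0$ and $\alpha\log(1/m)/M\to0$,*

$$
\beta_c=(1+o(1))\,\frac{4(1-\gamma)}{\gamma\,\Delta\,\Delta_E\log(1/m)}.
$$

## 7 Conclusion

The worst-case stability of PSPO is governed by $\beta\Delta_E\Sigma(1+\ell)$. The factors after $\beta$ measure disagreement on the evidence, amplification through planning, and policy feedback. When the reference probabilities are bounded below, weak regularization costs only a logarithmic factor in that bound. The same condition covers exact alternation and incremental updates.

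## Appendix A: Proofs

### A.1 Posterior Sensitivity

*Proof of Proposition 1.* First, if $P'\propto e^hP$ and $\operatorname{osc}h\le\epsilon$, then $P'$ is $\epsilon$-close to $P$. Indeed, the density $Z=dP'/dP$ has mean one and lies in some interval $[a,e^\epsilon a]$. Hence $e^{-\epsilon}\le Z\le e^\epsilon$ and

$$
\operatorname{Var}_PZ\le(e^\epsilon a-1)(1-a)\le\sinh^2(\epsilon/2).
$$

Cauchy–Schwarz gives the second bound in (3). For the first, let $P_t\propto e^{th}P$ and integrate

$$
\Big|\frac d{dt}P_tf\Big|=|\operatorname{Cov}_{P_t}(f,h)|\le\tfrac14\operatorname{osc}f\operatorname{osc}h.
$$

Closeness survives averaging both measures over $E$, because the mean conditional standard deviation is at most the unconditional one. It therefore suffices to treat a fixed batch.

Fix a query $(s,a)$. Put $z=(Q'-Q)(s,a)$ and $W=V_{Q'}^{\pi'}-V_Q^\pi$. Let $e_T,e_T'$ be the residuals of model $T$ under $(Q,\pi)$ and $(Q',\pi')$, and let $\bar e_T$ be their average. Then

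$$
(e_T')^2-e_T^2=2\bar e_T(z-\gamma TW),\qquad|\bar e_T|\le D,\qquad\operatorname{osc}_T\bar e_T\le\Delta_E.
$$

Two models $T_1,T_2$ share a common part of mass $1-t$ at this query, for some $t\le\delta_E$. Splitting off that part gives

$$
|\bar e_{T_1}T_1W-\bar e_{T_2}T_2W|\le[2tD+(1-t)\Delta_E]\,\|W\|.
$$

The bracket is nondecreasing in $t$, since $\Delta_E\le2D$. Thus $(e_T')^2-e_T^2$ has oscillation at most $C_Q\|Q'-Q\|+C_V\|W\|$ over $T$. Average over the batch, multiply by $\beta$, and use $\|W\|\le\|Q'-Q\|+\|V_Q^{\pi'}-V_Q^\pi\|$. ∎

### A.2 Common Bellman Barriers

We need the following form of the contraction inequality of [11].

**Lemma 2.** *At each pair $(s,a)$, every bounded $f$ on $\mathcal S$ satisfies $\operatorname{Var}_{T\sim P}(Tf)\le\delta\operatorname{Var}_{\bar T_P}(f)$.*

*Proof.* Draw $T\sim P$ and $s'\sim T(\cdot|s,a)$. The operator $Kf=\mathbb E[Tf\mid s']$ is self-adjoint and positive semidefinite on $L^2(\bar T_P)$. Since $\operatorname{osc}_T(Tf)\le\delta\operatorname{osc}f$, there is a version of $Kf$ with oscillation at most $\delta\operatorname{osc}f$.

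The claim is trivial if $f$ has variance zero, so normalize $f$ to have mean zero and variance one. Jensen's inequality for its spectral measure gives

$$
\operatorname{Var}_P(Tf)^n=\langle f,Kf\rangle^n\le\langle f,K^nf\rangle\le\delta^n\operatorname{osc}f.
$$

Take $n$th roots and let $n\to\infty$. ∎

*Proof of Proposition 2.* Write $Q^*=Q_P^*$ and $V=V^{\rm soft}_{Q^*}$. We may assume $\epsilon>0$. The construction depends on which term attains the minimum defining $\Sigma$.

**Case 1: $\Sigma=M\theta/2$.** By (3),

$$
\|\mathcal B^*_{P'}Q^*-Q^*\|\le\gamma\cdot\frac\epsilon4\cdot2M\delta=(1-\gamma)\Sigma\epsilon.
$$

Hence $Q^\pm=Q^*\pm\Sigma\epsilon$ are barriers.

**Case 2: $\Sigma=2M\sqrt\theta$, with $\theta>16$.** If $\epsilon\sqrt\theta\ge1$, take $Q^\pm=\pm M$. Otherwise $\epsilon<1/4$ and $t:=\epsilon\sqrt\theta/2<1/2$. For $q\in[-M,M]$, define

$$
\phi(q)=M-\frac{(M+q)^2}{4M},\qquad g_\pm(q)=q\pm t\phi(q),
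$$

and set $Q^\pm=g_\pm(Q^*)\pm3tM$. Since $0\le\phi\le M$, these functions enclose $Q^*$ and lie within $4tM=\Sigma\epsilon$ of it. We check the barrier inequalities in three steps.

*Averaging over actions.* For $G(y)=\exp(g(\alpha\log y)/\alpha)$,

$$
G''(y)=G(y)y^{-2}\big(g'^2-g'+\alpha g''\big).
$$

This is nonpositive for $g_+$, which is concave with $g_+'\in[1/2,1]$. It is nonnegative for $g_-$, which is convex with $g_-'\in[1,3/2]$. Jensen's inequality, applied to $e^{Q^*/\alpha}$ under $\mu$, yields

$$
V^{\rm soft}_{g_+(Q^*)}\le g_+(V),\qquad V^{\rm soft}_{g_-(Q^*)}\ge g_-(V). \tag{7}
$$

*Averaging over successors.* Fix $(s,a)$. Let $\bar v$ and $\sigma^2$ be the mean and variance of $V$ under $\bar T_P(\cdot|s,a)$. Then $Q^*=r+\gamma\bar v\le(1-\gamma)M+\gamma\bar v$. The quadratic $\phi$ is decreasing and concave, with $\phi(M)=0$. Therefore

$$
\phi(Q^*)\ge\gamma\phi(\bar v)=\gamma\bar T_P\phi(V)+\frac{\gamma\sigma^2}{4M}.
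$$

For either sign, it follows that

$$
\pm\big[r+\gamma\bar T_Pg_\pm(V)-g_\pm(Q^*)\big]\le-\frac{\gamma t\sigma^2}{4M}. \tag{8}
$$

*Changing the posterior.* Both $g_\pm$ are $3/2$-Lipschitz. By (3), Lemma 2 and $\epsilon<1/4$,

$$
|(\bar T_{P'}-\bar T_P)g_\pm(V)|\le\tfrac32\sinh(\epsilon/2)\sqrt\delta\,\sigma\le0.8\,\epsilon\sqrt\delta\,\sigma\le\frac{t\sigma^2}{4M}+\frac{0.64\,\epsilon^2\delta M}{t}.
$$

Since $\gamma\epsilon^2\delta=4(1-\gamma)t^2$, we obtain

$$
\gamma|(\bar T_{P'}-\bar T_P)g_\pm(V)|\le\frac{\gamma t\sigma^2}{4M}+3(1-\gamma)tM. \tag{9}
$$

The variance terms in (8) and (9) cancel. Together with (7), they give

$$
\pm(\mathcal B^*_{P'}Q^\pm-Q^\pm)\le3(1-\gamma)tM+3\gamma tM-3tM=0.
$$

**Case 3: $\Sigma=M(4N+2)$.** The state and action spaces are finite. At each pair, consider the probability vectors $p$ with $e^{-\epsilon}\bar T_P\le p\le e^\epsilon\bar T_P$. Let $Q^+$ and $Q^-$ be the fixed points of the monotone contractions

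$$
Q\mapsto r+\gamma\max_ppV_Q^{\rm soft},\qquad Q\mapsto r+\gamma\min_ppV_Q^{\rm soft}.
$$

They enclose $Q^*$ and satisfy the barrier inequalities. Each is the soft optimal critic of a kernel $T^\pm$ whose entries are within a factor $e^\epsilon$ of those of $\bar T_P$. It remains to bound their distance from $Q^*$.

Fix a policy $\pi\ll\mu$ and let $K$ be its state transition matrix under some kernel. Let $W$ be $M$ minus its regularized value. Then $W=c+\gamma KW$, where

$$
c=(1-\gamma)M-\pi r+\alpha\,\mathrm{KL}(\pi\|\mu)\ge0.
$$

Fix a state $s$ and let $\tau\ge0$ be its hitting time. Let $h(s')$ be the expected discounted cost before $\tau$, starting from $s'$, and let $j(s')=1-\mathbb E_{s'}\gamma^\tau$. These functions are nonnegative and do not depend on row $s$ of $K$. The Markov property gives

$$
W(s)=\frac{c(s)+\gamma Kh(s)}{1-\gamma+\gamma Kj(s)},\qquad W(s')=h(s')+(1-j(s'))W(s).
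$$

Changing the entries of one row by factors in $[e^{-\epsilon},e^\epsilon]$ therefore changes $W$ by factors in $[e^{-2\epsilon},e^{2\epsilon}]$.

Change all $N$ rows in turn and minimize over $\pi$. The optimal costs $W^\pm$ under $T^\pm$ are then within a factor $e^{2N\epsilon}$ of $M-V$. Since $M-Q^\pm=[(1-\gamma)M-r]+\gamma T^\pm W^\pm$, the functions $M-Q^\pm$ and $M-Q^*$ are within a factor $e^{(2N+1)\epsilon}$ of each other. They take values in $[0,2M]$, so they differ by at most $2M(1-e^{-(2N+1)\epsilon})\le\Sigma\epsilon$.

**The consequence (4).** If $\|Q-Q^*\|=e$, then $Q^--e\le Q\le Q^++e$. After $n$ backups the critic lies between $Q^--\gamma^ne$ and $Q^++\gamma^ne$. This proves the first bound. For the second, take every $P_i=P'$ and let $n\to\infty$. ∎

### A.3 Policy Sensitivity

*Proof of Proposition 3.* Fix a state and put $Z=U-Q$ and $\pi_t=\pi_{Q+tZ}$. For bounded $f$,

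$$
\Big|\frac d{dt}\pi_tf\Big|=\frac{|\operatorname{Cov}_{\pi_t}(f,Z)|}{\alpha}\le\frac{\|f\|\|Z\|}\alpha.
$$

This proves the first claim, and the second with constant $M/\alpha$.

Now suppose $m>0$, and let $X=\log(\pi_t/\mu)$. The function $X$ differs from $(Q+tZ)/\alpha$ by a constant, so

$$
\frac d{dt}\big[\pi_t(Q+tZ)\big]=\pi_tZ+\operatorname{Cov}_{\pi_t}(X,Z).
$$

The positive part $X_+$ lies in $[0,\log(1/m)]$, so its mean absolute deviation is at most $\frac12\log(1/m)$. Also $\pi_tX_-\le1/e$, because $y\log(1/y)\le1/e$. The mean absolute deviation of $X$ is thus at most $\frac12\log(1/m)+2/e$. Integration gives

$$
|\pi_1U-\pi_0Q|\le\big(2+\tfrac12\log(1/m)\big)\|Z\|.
$$

Adding $|\pi_1Q-\pi_1U|\le\|Z\|$ completes the proof. ∎

### A.4 Alternating Updates

*Proof of Lemma 1.* By Propositions 1 and 2, $Q\mapsto Q^*_{P_{Q,\pi}}$ is a $\Lambda_0$-contraction of the complete space $\mathcal Q$. Its fixed points are exactly the solutions of the stated equation, so $\bar Q(\pi)$ exists and is unique. The same propositions give

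$$
\|\bar Q(\pi')-\bar Q(\pi)\|\le\Lambda_0\|\bar Q(\pi')-\bar Q(\pi)\|+\beta\Sigma C_V\big\|V^{\pi'}_{\bar Q(\pi)}-V^\pi_{\bar Q(\pi)}\big\|,
$$

which proves (6).

Let $Q_i$ be the critic at the $i$th reconstruction, and put $e_j=\sup_{i\ge j}\|Q_i-\bar Q(\pi)\|\le2M$. Every posterior from reconstruction $j$ onward is $\beta(C_Q+C_V)e_j$-close to $P_{\bar Q(\pi),\pi}$. For $i\ge j+n$, apply (4) to the backups leading from $Q_{i-n}$ to $Q_i$. There are at least $n$ of them, so

$$
e_{j+n}\le(\gamma^n+\Lambda_0)e_j. \tag{10}
$$

The factor is less than one for large $n$. ∎

*Proof of Theorem 1.* By Propositions 1–3, $\Psi(Q)=Q^*_{P_{Q,\pi_Q}}$ is a $\Lambda$-contraction of $\mathcal Q$. Its fixed points correspond bijectively to self-consistent triples. This proves existence and uniqueness. Optimality follows from Section 4.1.

We have $\bar Q(\pi^\star)=Q^\star$. Apply (6) with $\pi=\pi^\star$ and $\pi'=\pi_{\bar Q_k}$, followed by Proposition 3 at $Q^\star$. This gives

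$$
\|\bar Q_{k+1}-Q^\star\|\le\rho\|\bar Q_k-Q^\star\|.
$$

For arbitrary policies, (6) gives $\|\bar Q(\pi')-\bar Q(\pi)\|\le(\rho M/\ell)\,d(\pi',\pi)$. The first bound of Proposition 3 now yields the Lipschitz constant of the cycle map. For $k\ge1$, it also yields

$$
d(\pi_k,\pi^\star)\le\frac{\rho^{k-1}}\alpha\|\bar Q_0-Q^\star\|\le\frac M{\alpha\ell}\rho^kd(\pi_0,\pi^\star).
$$

The case $k=0$ holds because $\ell\le M/\alpha$. Proposition 1 and (3) give convergence of the posteriors. ∎

### A.5 Single-Loop Updates

*Proof of Theorem 2.* We use two facts.

First, suppose bounded real sequences satisfy $x_{k+1}\le(1-w_k)x_k+w_ky_k$, with $w_k\in[0,1]$ and $\sum w_k=\infty$. Then $\limsup x_k\le\limsup y_k$. Indeed, for $y>\limsup y_k$, eventually $(x_{k+1}-y)_+\le(1-w_k)(x_k-y)_+$.

Second, let $\xi_k$ be bounded real martingale differences, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then the recursion $z_{k+1}=(1-\eta_k)z_k+\eta_k\xi_k$ tends to zero almost surely [14, Lemma 1].

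Define $z_k$ by this recursion with $z_0=0$ and $\xi_k=Y_k-\bar Y_k$. Either $z_k$ is identically zero, or the second fact applies to its finitely many coordinates. Work on a sample path with $\|z_k\|\to0$, and note that

$$
Q_{k+1}-z_{k+1}=(1-\eta_k)(Q_k-z_k)+\eta_k\bar Y_k.
$$

For every convex, 1-Lipschitz functional $p$ on bounded critics, the first fact gives

$$
\max\{\limsup p(U_k),\ \limsup p(\tilde Q_k)\}\le\limsup p(Q_k)\le\limsup p(\bar Y_k). \tag{11}
$$

Let $e=\limsup\|Q_k-Q^\star\|$. By (11) and Proposition 3,

$$
\limsup\|V^{\pi_k}_{Q^\star}-V^{\pi^\star}_{Q^\star}\|\le\ell e+Mv.
$$

Choose $\epsilon>\beta[(C_Q+C_V)e+C_V(\ell e+Mv)]$. By Proposition 1, $P_k$ is eventually $\epsilon$-close to $P^\star$. Let $Q^\pm$ be the barriers for $P^\star$ and $\epsilon$.

Take $p(X)=\sup(X-Q^+)$ or $p(X)=\sup(Q^--X)$. For large $k$, the barrier inequalities give $p(\mathcal B^*_{P_k}X)\le\gamma p(X)$. By (11),

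$$
\limsup p(Q_k)\le\gamma\limsup p(Q_k)+u.
$$

Using both choices of $p$, we get $e\le\Sigma\epsilon+u/(1-\gamma)$. Let $\epsilon$ decrease to its lower limit. Since $\beta\Sigma C_V<1$,

$$
e\le\Lambda e+Mv+u/(1-\gamma),
$$

which is the stated bound. If $u=v=0$, then $U_k\to Q^\star$ by (11), and Propositions 1 and 3 give convergence of the triple.

For the undamped iteration, put $e_j=\sup_{i\ge j}\|Q_i-Q^\star\|$. Posteriors from time $j$ onward are $\beta[C_Q+C_V(1+\ell)]e_j$-close to $P^\star$. As in (10), this gives $e_{j+n}\le(\gamma^n+\Lambda)e_j$. ∎

*Proof of Corollary 1.* Let $Z=Q_{k+1}-U_k$ and $\pi^\zeta=\pi_{U_k+\zeta Z}$. At each state,

$$
\mathrm{KL}(\pi^\zeta\|\pi^0)=\alpha^{-2}\int_0^\zeta t\operatorname{Var}_{\pi^t}(Z)\,dt\le\frac{2M^2\zeta^2}{\alpha^2}.
$$

This gives the lower bound on $\zeta_k$. If $\zeta_k=1$, the unconstrained maximizer is feasible. Otherwise the constraint is tight, by continuity. The Gibbs identity shows that $\pi^{\zeta_k}$ maximizes the Lagrangian with multiplier $\alpha(1-\zeta_k)/\zeta_k$ at every state. It therefore solves the constrained problem. ∎

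### A.6 Failure Above the Threshold

There are two models $T_\pm$. Write $P^x(T_\pm)=e^{\pm x}/(2\cosh x)$ for $x\in\mathbb R$. Both constructions use the following consequence of the intermediate value theorem: a bounded, continuous, odd function $F$ with $F'(0)>1$ has three distinct fixed points $0,x,-x$.

**A random walk that amplifies the posterior.** Take states $-n,\dots,n$. The endpoints $\pm n$ are absorbing with rewards $\pm(1-\gamma)M$. Interior rewards are zero. At interior states, $T_\pm$ moves by $\pm1$ with probability $\delta$ and otherwise stays. Let $v_x$ be the value function under $P^x$, and put $f(x)=v_x(0)$.

The expected discount over the waiting time for one move is $\omega=\theta/(1+\theta)$. Let $J$ be the number of moves until absorption. A sequence of $J$ moves from $0$ to $\pm n$ has probability $e^{\pm nx}(2\cosh x)^{-J}$. Summing over paths gives

$$
f(x)=M\sinh(nx)\,\mathbb E\big[(\omega/\cosh x)^J\big],
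$$

where the expectation is for the symmetric walk. Thus $f$ is odd and continuous, and $|f|\le M$. Since $\mathbb EJ=n^2$, Jensen's inequality gives

$$
f'(0)=Mn\,\mathbb E\omega^J\ge Mn\omega^{n^2}.
$$

Choose $n$ to maximize $n\omega^{n^2}$ over $1\le n\le n_0:=\lfloor(N-6)/4\rfloor$. Then

$$
f'(0)\ge M\omega\ge\gamma\delta M,\qquad f'(0)\ge\Sigma/150. \tag{12}
$$

The first bound follows from the candidate $n=1$, as does the second when $\theta\le1$. For $\theta>1$, use the candidate $n=\min\{\lfloor\sqrt\theta\rfloor,n_0\}$. It has $\omega^{n^2}\ge\omega^\theta\ge1/e$. It also has $Mn\ge\Sigma/54$, since $\lfloor\sqrt\theta\rfloor\ge\sqrt\theta/2$ and $4N+2\le54n_0$. Finally, $54e<150$.

*Proof of Theorem 3(a).* Set

$$
L=\log\frac{1-m}m,\qquad u_0=\min\Big\{\frac{\gamma M}\alpha,\max(1,L)\Big\},\qquad p=\frac{\alpha u_0}{\gamma M}\le1,\qquad w=\min\{\delta_E,\tfrac12\}.
$$

The MDP has two halves. The first contains the walk and two zero-reward states $c$ and $q$. There are two actions, which have identical effects except at $c$.

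- At $c$, action $a_0$ has the same transition law as the center of this half's walk.
- At $c$, action $a_1$ goes to $+n$ with probability $p$. Otherwise it follows the transition law of the center of the other half's walk.
- At $q$, model $T_\pm$ goes to $\pm n$ with probability $w$ and to $c$ otherwise.

At $c$, choose $\log[\mu(a_0|c)/\mu(a_1|c)]=\min\{u_0,L\}$. Elsewhere $\mu$ is uniform. The second half is defined identically, with $T_+$ and $T_-$ exchanged. The batch consists of $(q,a_0)$ and its mirror image. This instance has $4n+6\le N$ states and belongs to $\mathfrak C$.

Let $Q=Q^*_{P^x}$ and $\pi=\pi_Q$. The two centers have values $f(x)$ and $-f(x)$. Hence

$$
u(x):=\frac{Q(c,a_1)-Q(c,a_0)}\alpha=u_0-\frac{(2-p)f(x)}\alpha.
$$

Let $\psi(u)$ be the KL divergence of the Gibbs policy from $\mu$ at $c$ when this normalized gap equals $u$. Then

$$
V_Q^\pi(c)-V_Q^{\rm soft}(c)=\alpha\psi(u(x)),\qquad\psi'(u)=u\,\pi(a_0|c)\,\pi(a_1|c).
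$$

At $u_0$, the log-odds of $a_1$ equal $u_0-\min\{u_0,L\}\in[0,1]$, so the product of probabilities exceeds $1/6$. Also $u_0\ge\ell/4$, because $\gamma\ge1/2$ and $3+\frac12\log(1/m)\le4\max(1,L)$. Thus $\psi'(u_0)\ge\ell/24$.

The residual of $T_\pm$ at $q$ is $\gamma[h(x)\mp wM]$, where

$$
h(x)=wM\tanh x-(1-w)\alpha\psi(u(x)).
$$

The squared residual of $T_-$ minus that of $T_+$ is therefore $4\gamma^2wMh(x)$. At the mirror query it is $-4\gamma^2wMh(-x)$. Averaging gives $P_{Q,\pi}=P^{F(x)}$ with

$$
F(x)=\beta\gamma^2wM\,[h(x)-h(-x)].
$$

This function is bounded, continuous and odd, and

$$
F'(0)\ge2\beta\gamma^2Mw(1-w)(2-p)f'(0)\psi'(u_0). \tag{13}
$$

Since $w(1-w)\ge\delta_E/4$, we have $2\gamma^2Mw(1-w)\ge\Delta_E/8$. By (12),

$$
F'(0)\ge\frac{\beta\Delta_E\Sigma\ell}{8\cdot150\cdot24}>1.
$$

Thus $F$ has at least three fixed points, and they give distinct self-consistent triples. ∎

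*Proof of Theorem 3(b).* Use one action and states $(i,y)$, with $-n\le i\le n$ and $y\in\{-1,1\}$. Every transition flips $y$. For interior $i$, model $T_\pm$ changes $i$ by $\pm y$ with probability $\delta$. In all other cases $i$ is unchanged. Rewards depend on $i$ as in the walk.

Add a zero-reward state $q$, which is the only query, and set $w=\gamma\delta_E/2$. From $q$, model $T_\pm$ goes to $(\pm n,1)$ with probability $w$ and to $(0,1)$ otherwise. This instance has $4n+3$ states and belongs to $\mathfrak C$.

Define $Q^x\in\mathcal Q$ by

$$
Q^x(i,y)=v_{-yx}(i),\qquad Q^x(q)=\gamma[(1-w)f(x)-wM\tanh x].
$$

Under $P^x$, a step from $(i,y)$ is a step of the walk with parameter $yx$. The successor values are $Q^x(\cdot,-y)=v_{yx}$, so the backup at $(i,y)$ equals $v_{yx}(i)$. The backup at $q$ equals $\gamma[-(1-w)f(x)+wM\tanh x]$. Therefore

$$
\mathcal B^*_{P^x}Q^x=Q^{-x}. \tag{14}
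$$

For the critic $Q^x$, the residual of $T_\pm$ at $q$ is $\gamma[h(x)\mp wM]$, where now

$$
h(x)=2(1-w)f(x)-wM\tanh x.
$$

Its posterior is $P^{F(x)}$, with $F(x)=2\beta\gamma^2wMh(x)$. This function is again bounded, continuous and odd. We have $w\le1/2$, and (12) gives $wM\le f'(0)/2$. Hence $h'(0)\ge f'(0)/2$. As $wM=\Delta_E/4$,

$$
F'(0)\ge\frac{\beta\Delta_Ef'(0)}{16}\ge\frac{\beta\Delta_E\Sigma}{2400}>1.
$$

Choose $x>0$ with $F(\pm x)=\pm x$. By (14), Stage 1 alternates between $Q^x$ and $Q^{-x}$. These critics are distinct because their posteriors differ.

Finally, the lower bound on $\beta_c$ follows from (5), Lemma 1 and Theorem 1. The upper bound follows from (a), (b) and $\max(1,\ell)\ge(1+\ell)/2$. ∎

### A.7 The Exact Constant

*Proof of Theorem 4.* In this limit, $\Sigma=M\theta/2=\Delta/(4(1-\gamma))$ eventually, and $\ell\sim\frac12\log(1/m)$. The claimed value is

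$$
\beta^\sharp=\frac1{\gamma\Delta_E\Sigma\log(1/m)}.
$$

**Upper bound.** Use the instance of Theorem 3(a). Since $\delta_E\le\delta\le\theta$, eventually $w=\delta_E$, and $w\to0$. Also $u_0=L$ eventually, so $p\to0$ and $\psi'(u_0)=L/4\sim\frac14\log(1/m)$. By (12), $f'(0)\ge(2-o(1))\Sigma$. Inequality (13) becomes $F'(0)\ge(1-o(1))\beta/\beta^\sharp$. Hence $\beta_c\le(1+o(1))\beta^\sharp$.

**Lower bound.** Fix $t\in(0,1)$, any $\beta\le t\beta^\sharp$ and any instance in $\mathfrak C$. All estimates below are uniform over these $\beta$ and instances. We have $\Lambda_0\le8\beta\Delta_E\Sigma=o(1)$, so Lemma 1 eventually applies.

The set $\mathcal Q^\circ=\{Q_P^*:P\text{ a distribution on }\mathcal T\}$ is compact, and its diameter is at most $\Delta/(1-\gamma)=2M\theta$. It contains every $\bar Q_k$, every self-consistent critic and the range of $\Psi$. For $Q=Q_P^*$ and $U\in\mathcal Q^\circ$,

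$$
Q-\mathcal B_T^{\pi_U}Q=\gamma(\bar T_P-T)V_Q^{\rm soft}+\gamma T\big(V_Q^{\rm soft}-V_Q^{\pi_U}\big).
$$

Since $0\le V_U^{\pi_U}-V_U^{\rm soft}\le\alpha\log(1/m)$, the norm of this residual is at most

$$
\Delta+2\|Q-U\|+\alpha\log(1/m)\le D^\circ:=6M\theta+\alpha\log(1/m)=o(M).
$$

When two pairs of the form $(Q,\pi_U)$ with $Q,U\in\mathcal Q^\circ$ are compared, the proof of Proposition 1 therefore allows $C_V$ to be replaced by

$$
C_V^\circ=2\gamma(2\delta_ED^\circ+\Delta_E)=(2+o(1))\gamma\Delta_E.
$$

The resulting gain is

$$
\beta\Sigma\big[2\Delta_E+C_V^\circ(1+\ell)\big]\le t+o(1),
$$

which is eventually below one. In the proof of Theorem 1, the contraction of $\Psi$ on $\mathcal Q^\circ$ and the recursion for $\|\bar Q_k-Q^\star\|$ compare only pairs of this form. Both arguments thus apply with $C_V^\circ$, and the instance is stable. Letting $t\uparrow1$ gives $\beta_c\ge(1-o(1))\beta^\sharp$. ∎

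## Appendix B: Limitations

The threshold is a worst-case one, and a particular ensemble may be stable well above it. We do not certify the neural experiments of [1]. Outside the regime of Theorem 4, the constants in our upper and lower bounds are far apart. For $\alpha\gg M$, the matching obstruction is oscillation of Stage 1, and uniqueness alone may hold on a larger range. The sampling result assumes finite spaces and synchronous updates. Corollary 1 concerns the critic-based trust-region objective and does not cover exact maximization of $\widehat{\mathcal J}^\alpha_P$ within the trust region.
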